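# Learning Sparse Polynomials from Random Examples with Gaussian Noise in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\{-1,1\}^n\to\mathbb R$ be a polynomial with $s$ monomials, observed through Gaussian noise of variance $\sigma^2$. When the monomials are random and the coefficients come from a finite alphabet, Li and Ramchandran showed that $f$ can be learned in time $O(ns\log s)$ from chosen queries. We determine what happens, for integer alphabets, when the learner receives only uniformly random examples. For $s=\mathrm{poly}(n)$ and constant $\sigma$, the best algorithm known to us takes time $2^{O(n/\log n)}$.

We learn $f$ exactly in time $\mathrm{poly}(n,s)\cdot n^{O(\sigma^2\log n)}$, for every $s$ and $\sigma$. The exponent is optimal up to a constant factor if low-noise learning parity with noise (LPN) is subexponentially hard. The time remains quasi-polynomial for worst-case supports. The main step removes the noise altogether, for every integer polynomial and every input distribution. It combines Reed–Muller erasure decoding with the examples whose noise is *largest*. The cost is governed by the tails of the noise. For tails $e^{-|t|^p}$ it is $\exp(\Theta((\log n)^{p/(p-1)}))$, and for Laplace noise the problem is at least as hard as LPN at a constant noise rate.

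## 1 Introduction

Sparse polynomials on the Boolean cube can be learned quickly when the learner chooses where to evaluate them [3, 14, 15]. Li and Ramchandran [15] query on affine subspaces, so that the coefficients alias according to a sparse-graph code, and recover them by peeling. Their running time is almost linear in the sparsity, even with Gaussian noise. Their result relaxes the classical learning problem in two ways: the polynomial is drawn from a random ensemble, and the learner is active. How much of the gain is due to the second relaxation?

With noisy random examples, the difficulty is computational. Polynomially many examples suffice, but the estimators that achieve this range over all $2^n$ monomials [16, 19]. Kocaoglu, Shanmugam, Dimakis and Klivans [12] obtain time $\mathrm{poly}(n,2^s)$ under a unique sign property, allowing bounded noise when the values of $f$ are well separated. This gives no saving once $s\ge n$. For $s=\mathrm{poly}(n)$, the best bound we know is $2^{O(n/\log n)}$. It comes from reducing the search for heavy Fourier coefficients to LPN [8] and applying the algorithm of Blum, Kalai and Wasserman [6].

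That bound is a natural barrier, since each monomial is hidden both by the noise and by the other $s-1$ monomials. We show that the problem can nevertheless be solved in quasi-polynomial time, and we identify the exponent.

### 1.1 Problem Setup

We identify $\{-1,1\}^n$ with $\mathbb F_2^n$, assume $n\geq 3$, and write
$$f(x)=\sum_{k\in\mathbb F_2^n}\alpha[k](-1)^{\langle k,x\rangle}.$$
We call $f$ an *integer polynomial* if every $\alpha[k]$ is an integer. Any finite alphabet with rational ratios becomes integral after rescaling $f$ and the noise.

**Definition 1** (Polynomial Ensemble [15]). *In $\mathcal F(s,n,\mathcal A)$, the support of $\alpha$ is a uniformly random $s$-subset of $\mathbb F_2^n$. The non-zero coefficients are drawn independently from a fixed distribution on $\mathcal A$. We take $\mathcal A\subset\mathbb Z\setminus\{0\}$ to be finite.*

An *example* is a pair $(x,f(x)+\xi)$. The point $x$ is uniform unless stated otherwise. The noise $\xi$ is independent of $x$, is fresh for each example, and has density
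$$\phi(t)\propto \exp\left(-|t/\sigma|^p/p\right).$$
Here $p\ge1$ is fixed. The case $p=2$ is $\mathcal N(0,\sigma^2)$, and $p=1$ is Laplace noise. Since $(v+t)^p\ge v^p+t^p$ for $v,t\ge0$,
$$\Pr(|\xi|>v)\le \exp\left(-(v/\sigma)^p/p\right).\tag{1}$$
We write $p^*=p/(p-1)$. Implied constants may depend on $p$. The learner knows the parameters, including $\sigma$. Arithmetic, rounding and comparisons on real labels have unit cost. All time bounds also bound the number of examples.

### 1.2 Our Approach and Contributions

**Theorem 1** (Noisy Passive Learning). *Let $p>1$, and let $f$ be an $s$-sparse integer polynomial with $|\alpha[k]|<2^B$ for all $k$.*

*(a) If the support is uniformly random, then $f$ can be learned exactly from noisy examples, with probability $1-O(2^{-n/4})$, in time*
$$\mathrm{poly}(n,s,B)\cdot\exp\big(O((\sigma\log n)^{p^*})\big).$$
*The coefficients may depend arbitrarily on the support. For Gaussian noise the time is $\mathrm{poly}(n,s,B)\cdot n^{O(\sigma^2\log n)}$.*

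*(b) For every support, the same holds with $\mathrm{poly}(n,s,B)$ replaced by $n^{O(\log 2s)}\mathrm{poly}(B)$.*

In the problem $\mathrm{LPN}(n,\eta)$, one must find a uniformly random $k\in\mathbb F_2^n$ from uniform examples of $(-1)^{\langle k,x\rangle}$ whose labels are flipped independently with probability $\eta$.

**Theorem 2** (Hardness). *Fix $\mathcal A$ and let $A=\max_{a\in\mathcal A}|a|$. Let $n$ be large and $s\le2^{n/2}$. Suppose an algorithm learns $\mathcal F(s,n,\mathcal A)$ from noisy examples in time $T$ with probability at least $2/3$.*

*(a) For $p>1$ there is $c=c(p,A)>0$ such that, if $T\le\exp(c(\sigma\log n)^{p^*})$, then $\mathrm{LPN}(n,n^{-1/2})$ can be solved with probability at least $1/2$ in expected time $T\cdot\mathrm{poly}(n,s)$.*

*(b) For $p=1$ and constant $\sigma$, the same conclusion holds for every $T$, at the constant rate $\eta=1/(1+e^{2A/\sigma})$.*

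The rate $n^{-1/2}$ is the usual one in LPN-based public-key cryptography [2].

**Corollary 1.** *Assume that, for some $\gamma>0$, $\mathrm{LPN}(n,n^{-1/2})$ requires expected time $2^{n^\gamma}$ for all large $n$. Fix $\mathcal A$ and $p>1$, and let $\sigma\le n^{\gamma/(2p^*)}$. Then the optimal time for learning $\mathcal F(s,n,\mathcal A)$ from noisy examples is*
$$\exp\big(\Theta(\log(ns)+(\sigma\log n)^{p^*})\big).$$
*In particular, for Gaussian noise and $s=\mathrm{poly}(n)$, polynomial time is possible if and only if $\sigma^2=O(1/\log n)$.*

| Access | Noise | Time |
|---|---|---|
| Chosen queries [15] | Gaussian | $O(ns\log s)$ |
| Random examples [6, 8] | Gaussian | $2^{O(n/\log n)}$ |
| Random examples, this paper | Gaussian | $n^{\Theta(\log n)}$ |
| Random examples, this paper | exponent $p>1$ | $\exp(\Theta((\log n)^{p^*}))$ |
| Random examples, this paper | Laplace | at least as hard as constant-rate LPN |

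Table 1: Learning $\mathcal F(s,n,\mathcal A)$ with $s=\mathrm{poly}(n)$ and constant $\sigma$. The lower bounds are conditional on LPN.

In the regime $s=2^{\delta n}$ emphasized in [15], the cost of constant noise is absorbed, and the time is $s^{O(1)}$ with an exponent independent of $\delta$.

Our main technical result, Theorem 3, learns $f$ modulo a small power of two. This is enough to round noisy labels to their exact values. It needs neither sparsity nor uniform inputs, and it also yields a distribution-free learner (Theorem 4).

Several ingredients come from earlier work:

- Solving linear equations on the most reliable observations is the principle of ordered-statistics decoding [9]. The algorithm of [12] also selects extreme labels.
- Arora and Ge [4] use low-degree polynomials to handle noise of bounded range. Our first stage is in that spirit.
- Predicting only inside the span of the training data is the closure algorithm [10]. Predictors that may abstain but never err go back to [17].
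- Once the labels are exact, we use Reed–Muller syndrome decoding [1, 13, 18].
- The hardness proof uses a rejection kernel in the sense of [7].

The new step is to subtract a coarse estimate of $f$, and then use the extreme residuals to halve the uncertainty in that estimate. The degree needed for one halving is proportional to the current uncertainty, and so is the logarithm of the gain from the noise tails. This balance gives the optimal exponent.

## 2 Learning Framework

The learner has two parts. A *residue estimator* computes $f\bmod q$ for a power of two $q$. A *peeling decoder* then recovers the coefficients one binary digit at a time.

### 2.1 Random Examples: A Coding-Theoretic View

Let $N_d=\sum_{i\le d}\binom ni\le(n+1)^d$. For $T\subseteq[n]$ put $x^T=\prod_{i\in T}x_i$. The vectors $\mathrm{ev}_d(x)=(x^T)_{|T|\le d}$ are the columns of a generator matrix of the Reed–Muller code of order $d$.

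**Definition 2** (Closure). *For $X\subseteq\mathbb F_2^n$, let $\mathrm{cl}_d(X)$ be the set of $x$ for which $\mathrm{ev}_d(x)$ lies in the $\mathbb F_2$-span of $\mathrm{ev}_d(X)$. We call $X$ $d$-spanning if this span is $\mathbb F_2^{N_d}$.*

Thus $\mathrm{cl}_d(X)$ consists of the positions that an erasure decoder can fill in from $X$. An $\mathbb F_2$-polynomial of degree at most $d$ that vanishes on $X$ also vanishes on $\mathrm{cl}_d(X)$. Membership in the closure is tested by Gaussian elimination.

The next lemma connects these codes with integer polynomials. Part (ii) is a form of the classical fact that counting modulo a power of two has low degree over $\mathbb F_2$.

**Lemma 1.** *Let $f$ be an integer polynomial and let $q=2^j\ge2$.*

*(i) Over the integers, $f(x)=\sum_T(-2)^{|T|}\mu_Tx^T$, where $\mu_T=\sum_k\alpha[k]k^T$. In particular, $f\bmod q$ is a polynomial of degree at most $j-1$ over $\mathbb Z_q$.*

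*(ii) If $x\in\mathrm{cl}_{q/2}(X)$, then $f(x)\equiv f(x')\pmod q$ for some $x'\in X$.*

*Proof.* For (i), expand $(-1)^{\langle k,x\rangle}=\prod_i(1-2k_ix_i)$.

For (ii), work in the ring $\mathbb F_2[\omega]/(\omega^q-1)$, where $(\omega-1)^q=0$. We have
$$\omega^{f(x)}=\prod_k\omega^{\alpha[k]}\Big(1+\langle k,x\rangle\big(\omega^{-2\alpha[k]}-1\big)\Big).$$
Each $\omega^{-2\alpha[k]}-1$ is divisible by $\omega^2-1=(\omega-1)^2$, so any product of $q/2$ of them is zero. The right side therefore has degree less than $q/2$ in $x$. In the basis $1,\omega,\dots,\omega^{q-1}$, its coefficient of $\omega^c$ is the indicator of $f\equiv c\pmod q$. Hence this indicator has degree less than $q/2$ over $\mathbb F_2$. For $c=f(x)\bmod q$ it is non-zero at $x$, so it cannot vanish on $X$. ∎

Closures of random sets cover most of the distribution from which they are drawn.

**Lemma 2.** *Let $(x_0,c_0),\dots,(x_L,c_L)$ be i.i.d., where $x_i\in\mathbb F_2^n$ and the color $c_i$ takes at most $J$ values. Then*
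$$\Pr\big(x_0\notin \mathrm{cl}_d\{x_i:1\le i\le L,\ c_i=c_0\}\big)\le \frac{JN_d}{L+1}.$$

*Proof.* Call $i$ essential if $\mathrm{ev}_d(x_i)$ is outside the span of the other vectors of its color. The essential vectors of one color are linearly independent, so at most $JN_d$ indices are essential. Every index is equally likely to be essential. ∎

**Lemma 3.** *Let $Y\subseteq\mathbb F_2^n$ have density at least $1-2^{-d-1}$. Among $2^{d+1}(N_d+5)$ uniform points, those in $Y$ form a $d$-spanning set with probability at least $0.99$. For every $j$, a multilinear polynomial of degree at most $d$ over $\mathbb Z_{2^j}$ can be computed in polynomial time from its values on a $d$-spanning set.*

*Proof.* A non-zero multilinear $\mathbb F_2$-polynomial of degree at most $d$ is non-zero on at least a $2^{-d}$ fraction of the cube. The probability that it vanishes at all sampled points in $Y$ is therefore at most $e^{-N_d-5}$. Take a union bound over fewer than $2^{N_d}$ polynomials. For the second claim, the evaluation matrix has an $N_d\times N_d$ submatrix of odd determinant, which is invertible modulo $2^j$. ∎

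### 2.2 Main Idea: A Single Monomial

Suppose $f(x)=(-1)^{\langle k,x\rangle}$ and the noise is Gaussian with constant variance. Taking the sign of each label $y$ would give an LPN instance with constant noise rate. However, if $|y|\ge\sigma^2\ln n$, the sign is wrong with probability at most $n^{-2}$. Such labels occur with probability $n^{-O(\sigma^2\log n)}$. We can collect $O(n)$ of them and solve for $k$.

This fails for a sum of many monomials. A label identifies $f(x)$ in this way only near the ends of the range of $f$, and those values can be exponentially rare. We need a way to treat typical values of $f$ as ends of a range. We first explain why learning residues is enough.

#### 2.2.1 Decoding with a Residue Oracle

Suppose an oracle returns $f(x)\bmod q$. If $|\xi|<q/2$, then $f(x)$ is the integer in that residue class nearest to the label. So the oracle gives exact examples.

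Call $S\subseteq\mathbb F_2^n$ *$r$-independent* if the vectors $\mathrm{ev}_r(k)$, $k\in S$, are linearly independent over $\mathbb F_2$. By Lemma 1(i), exact examples reveal the low-order moments $\mu_T\bmod2$. These form the Reed–Muller syndrome of the set of frequencies with odd coefficients. We decode this set, subtract it, divide by two, and repeat.

**Lemma 4.** *Let $f$ be an integer polynomial with $r$-independent support and $|\alpha[k]|<2^B$. Its coefficients can be computed from its exact values on a $(2r+1)$-spanning set $X$ in time $\mathrm{poly}(n,|X|,B)$.*

**Lemma 5.** *Every set of $s$ points is $\lfloor\log_2s\rfloor$-independent. For $s\le2^{n/4}$, there is an explicit $r$ with $2^rN_{2r+1}\le\mathrm{poly}(n,s)$ such that a random $s$-set is $r$-independent with probability at least $1-2^{-n/4}$.*

Both lemmas are proved in Supplement C.

#### 2.2.2 Building the Oracle

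We construct the oracle through increasingly accurate estimates.

**Definition 3** (Bracket). *A bracket of width $R$ is a map $h:\mathbb F_2^n\to\mathbb Z_q\cup\{\bot\}$ such that, for every $x$ with $h(x)\ne\bot$,*
$$f(x)\in h(x)+\{0,1,\dots,R-1\}\pmod q.$$
*Its loss under a distribution $\mathcal D$ is $\Pr_{x\sim\mathcal D}(h(x)=\bot)$.*

After we subtract a bracket, the unknown value has only $R$ possibilities. If all noise values in a batch are at most $u$ in magnitude, an unusually large residual certifies a lower bound on that value. An unusually small one certifies an upper bound. Lemma 1(ii) extends these certificates to closures. Since the noise is independent of $x$, the examples with extreme noise are located at typical points, and Lemma 2 shows that their closures cover almost everything.

## 3 Removing the Noise

**Theorem 3** (Noise Removal). *Let $f$ be any integer polynomial, let $x$ have any distribution $\mathcal D$, and let $\xi$ have a known symmetric log-concave density. Let $\varepsilon,\delta\in(0,1)$, let $q\ge8$ be a power of two, and suppose*
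$$\lambda\ge\ln\frac{2(n+1)q^2}{\varepsilon\delta},\qquad \Pr(|\xi|>q/8)\le e^{-\lambda q/2}.\tag{2}$$
*In time $e^{O(\lambda q)}$ one can construct a map $h$ that, with probability at least $1-2\delta$, is a bracket of width $1$ and loss at most $\varepsilon$. It can be evaluated in time $e^{O(\lambda q)}$.*

For Gaussian noise, the second condition holds when $q\ge64\sigma^2\lambda$.

Let $Q(t)=\Pr(\xi>t)$. Choose $u\in(0,q/8]$ with $2Q(u)=e^{-\lambda q/2}$. We claim that
$$Q(u-w)\ge e^{4\lambda w}Q(u)\qquad(0\le w\le q/8).\tag{3}$$
The tail of a log-concave density is log-concave, and $Q(0)/Q(u)=e^{\lambda q/2}$. For $w\le u$, this gives $Q(u-w)/Q(u)\ge e^{(w/u)\lambda q/2}\ge e^{4\lambda w}$. For $w>u$, the ratio is at least $Q(0)/Q(u)\ge e^{4\lambda w}$. This proves (3).

The algorithm has $\log_2q$ stages. Each uses a fresh batch of
$$M=\lfloor\delta e^{\lambda q/2}/q\rfloor$$
examples. Let $G$ be the event that $|\xi|\le u$ for every example in every batch. A union bound gives $\Pr(G)\ge1-\delta$. We also put
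$$\rho=(n+1)e^{-\lambda}\le\frac{\varepsilon\delta}{2q^2}.$$

### 3.1 The Coarse Bracket

Color each example $(x_i,y_i)$ by the nearest integer to $y_i$, reduced modulo $q$. Let $X_c$ be the set of points of color $c$. Define $h(x)=c-q/8$ for the first $c$ with $x\in\mathrm{cl}_{q/2}(X_c)$. If there is no such $c$, let $h(x)=\bot$.

**Proposition 1.** *On $G$, the map $h$ is a bracket of width $q/2$. The quantity $Z_0=\Pr_{x\sim\mathcal D}(h(x)=\bot)$ satisfies $\mathbb E Z_0\le\varepsilon\delta/q$.*

*Proof.* On $G$, every $x'\in X_c$ has $f(x')\in c+[-q/8,q/8]$ modulo $q$. By Lemma 1(ii), the same holds throughout $\mathrm{cl}_{q/2}(X_c)$. Hence $f(x)-h(x)\in[0,q/4]$ modulo $q$ whenever $h(x)\ne\bot$.

If $h$ abstains on a fresh example, that example is outside the closure of its own color. Lemma 2 gives
$$\mathbb EZ_0\le\frac{qN_{q/2}}{M+1}\le\frac{q^2}{\delta}\rho^{q/2}\le\frac{\varepsilon\delta}{q}.\qquad∎$$

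### 3.2 Halving the Width

Let $h$ be the output of the previous stage, with intended width $R$. Here $R$ is a power of two and $2\le R\le q/2$. For each new example with $h(x_i)\neq\bot$, let $v_i$ be the representative of $y_i-h(x_i)$ modulo $q$ in $[-q/4,3q/4)$. For $c\in\mathbb Z_q$ and integers $a,b\in[-R,2R]$, define
$$X^+_{c,a}=\{x_i:h(x_i)=c,\ v_i>a-1+u\},$$
$$X^-_{c,b}=\{x_i:h(x_i)=c,\ v_i<b+1-u\}.$$

To evaluate the new map $h'$ at $x$, compute $c=h(x)$. If $c\ne\bot$, look for a pair $(a,b)$ with
$$b-a<R/2\qquad\text{and}\qquad x\in\mathrm{cl}_{R/2}(X^+_{c,a})\cap\mathrm{cl}_{R/2}(X^-_{c,b}).\tag{4}$$
Set $h'(x)=c+a$ for the first such pair. In all other cases set $h'(x)=\bot$.

**Proposition 2.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le\varepsilon\delta/q$ such that the following holds. If $G$ occurs and $h$ is a bracket of width $R$, then $h'$ is a bracket of width $R/2$, and its loss exceeds that of $h$ by at most $Z$.*

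*Proof.* **The variable $Z$.** Fix the earlier batches, and hence $h$. We do not condition on $G$ in this part. Give each point $x$ the color $(h(x),f(x)\bmod R)$. These colors are used only in the analysis, and there are at most $(q+1)R\le q^2$ of them.

Let $w=R/4$. Call a new example *high* if $\xi_i>u-w$, and *low* if $\xi_i<-(u-w)$. Say that $x$ is *covered* if it lies in the degree-$R/2$ closure of the high examples of its color, and also in that of the low examples of its color. Let $Z$ be the $\mathcal D$-measure of the uncovered points.

The number $L$ of high examples is binomial with parameters $M$ and $\pi=Q(u-w)$, so
$$\mathbb E\frac1{L+1}\le\frac1{(M+1)\pi}.$$
By (3), $\pi\ge\frac12e^{\lambda R-\lambda q/2}$. Given $L$, the points of the high examples are i.i.d. from $\mathcal D$, because the noise is independent of the points. The same statements hold for low examples. Applying Lemma 2 twice,
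$$\mathbb EZ\le\frac{2q^2N_{R/2}}{(M+1)\pi}\le\frac{4q^3}{\delta}(n+1)^{R}e^{-\lambda R}\le\frac{4q^3}{\delta}\rho^2\le\frac{\varepsilon\delta}q.$$

**Correctness.** Now assume that $G$ occurs and $h$ is a bracket of width $R$. Where $h(x)\ne\bot$, let $e(x)\in\{0,\dots,R-1\}$ represent $f(x)-h(x)$ modulo $q$. Since $e(x_i)+\xi_i\in[-q/8,5q/8)$, we have
$$v_i=e(x_i)+\xi_i$$
as real numbers. As $|\xi_i|\le u$ and $e$ is integer-valued, $e\ge a$ on $X^+_{c,a}$ and $e\le b$ on $X^-_{c,b}$.

Suppose $h(x)=c$ and (4) holds. Lemma 1(ii), with modulus $R$, gives $x'\in X^+_{c,a}$ with $f(x)\equiv f(x')\pmod R$. Since $h(x)=h(x')$ and $R$ divides $q$, we get $e(x)\equiv e(x')\pmod R$. Hence $e(x)=e(x')\ge a$. In the same way $e(x)\le b\le a+R/2-1$. So $h'$ is a bracket of width $R/2$.

**Loss.** Let $x$ be covered, with $h(x)=c\ne\bot$. Put
$$a=\lfloor e(x)-w\rfloor+1,\qquad b=\lceil e(x)+w\rceil-1.$$
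Both lie in $[-R,2R]$, and $b-a<2w=R/2$. Every example with the color of $x$ has $e(x_i)=e(x)$. If it is high, then
$$v_i>e(x)+u-w\ge a-1+u,$$
so it belongs to $X^+_{c,a}$. If it is low, then $v_i<e(x)-u+w\le b+1-u$, so it belongs to $X^-_{c,b}$. Thus (4) holds and $h'(x)\ne\bot$. ∎

### 3.3 Combining the Stages

*Proof of Theorem 3.* Run the coarse stage, followed by halving stages with $R=q/2,q/4,\dots,2$. On $G$, induction shows that the final map is a bracket of width $1$. Its loss is then at most the sum of $Z_0$ and the variables $Z$ of the halving stages. This sum has expectation at most $\varepsilon\delta$, so it exceeds $\varepsilon$ with probability at most $\delta$.

One evaluation passes through the stages in order. It makes $\mathrm{poly}(q)$ span tests, each on at most $M$ vectors of length at most $(n+1)^{q/2}$. Each stage of the construction needs at most $M$ evaluations of the preceding map. The total time is $e^{O(\lambda q)}$. ∎

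The next proposition chooses $q$ so that $K$ further examples can be rounded correctly, at a cost polynomial in $K$.

**Proposition 3.** *Consider the noise of Section 1.1 with $p>1$. For $\lambda,K\ge1$, let $q\ge8$ be the least power of two with*
$$(q/8\sigma)^p/p\ge\max\{\lambda q/2,\ \ln(100K)\}.$$
*Then the second condition in (2) holds, and $K$ noise values all have magnitude at most $q/8$ with probability at least $0.99$. Moreover,*
$$\lambda q=O\big(\lambda+(\sigma\lambda)^{p^*}+\ln K\big).\tag{5}$$

*Proof.* The first two claims follow from (1). Minimality gives
$$q=O\big(1+(\sigma^p\lambda)^{1/(p-1)}+\sigma(\ln 100K)^{1/p}\big).$$
Multiply by $\lambda$, and use Young's inequality $\sigma\lambda(\ln100K)^{1/p}\le(\sigma\lambda)^{p^*}+\ln100K$. ∎

## 4 Application to Arbitrary Input Distributions

Under an arbitrary distribution the coefficients need not be identifiable. We can still predict the exact value of $f$ on most inputs.

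**Theorem 4.** *Let $p>1$, $\sigma\le n$ and $\varepsilon\in(0,1)$. Let $f$ be an integer polynomial with $|f(x)|\le W$ for all $x$, where $2\le W\le2^n$. For every distribution $\mathcal D$, one can learn from noisy examples, in time*
$$n^{O(\log W)}\,\mathrm{poly}(1/\varepsilon)\,\exp\big(O((\sigma\log(n/\varepsilon))^{p^*})\big),$$
*a predictor with the following guarantee. With probability at least $0.9$, it returns either $f(x)$ or $\bot$ at every $x$, and it returns $\bot$ on a set of $\mathcal D$-measure at most $\varepsilon$.*

*Proof.* Let $j=\lceil\log_2(2W+1)\rceil$, $K=\lceil200jN_j/\varepsilon\rceil$ and $\lambda=C\ln(n/\varepsilon)$. Take $q$ from Proposition 3. By (5), $\ln q=O(\ln C+\ln(n/\varepsilon))$. For a large constant $C$, Theorem 3 therefore applies with loss $\varepsilon/2$ and $\delta=0.01$. Let $h$ be its output. Draw $K$ more examples, keep those with $h(x_i)\ne\bot$, and round their labels to the exact values $f(x_i)$.

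Given $x$, try to write $\mathrm{ev}_j(x)$ as a $\mathbb Z_{2^j}$-linear combination of the retained vectors $\mathrm{ev}_j(x_i)$. If this succeeds, Lemma 1(i) shows that the same combination of the $f(x_i)$ equals $f(x)$ modulo $2^j$. This determines $f(x)$. Otherwise return $\bot$.

In any list of vectors in $\mathbb Z_{2^j}^{N_j}$, at most $jN_j$ lie outside the span of the others. Indeed, when the vectors are added in order, each such vector at least doubles the size of the span. As in Lemma 2, the set of $x$ with $h(x)\ne\bot$ on which we abstain has expected measure at most $jN_j/(K+1)\le\varepsilon/200$. Its measure is at most $\varepsilon/2$ with probability at least $0.99$.

The total failure probability is at most $0.04$, and the time bound follows from (5). ∎

## 5 Conclusions

For integer alphabets, the ensemble of [15] can be learned without choosing any queries. The additional cost of Gaussian noise is $n^{O(\sigma^2\log n)}$, and this is optimal under the LPN assumption of Corollary 1. Two noise laws of equal variance can behave very differently, because the cost is determined by their tails.

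We have not optimized the constants in the exponents, and the algorithm is not practical as stated. The method also needs the coefficients to lie on a common grid. It leaves open the case of alphabets such as $\{1,\sqrt2\}$.

## Supplemental Material

### A Proof of Theorem 1

First suppose $s>2^{n/4}$ or $\sigma>n$. With $2^{O(n)}\mathrm{poly}(1+\sigma)$ examples, we can average the labels at each point and round. This recovers all of $f$ with probability at least $0.9$, by Chebyshev's inequality. A full Walsh–Hadamard transform then gives $\alpha$ within the claimed time.

Otherwise, take $r$ from Lemma 5, using its second statement for part (a) and its first for part (b). Fix any $f$ whose support is $r$-independent. Put
$$d=2r+1,\qquad K=2^{d+1}(N_d+5),\qquad\lambda=C\ln n,$$
and take $q=2^j$ from Proposition 3. Since $\ln K=O(n)$ and $\sigma\le n$, (5) gives $\ln q=O(\ln C+\ln n)$. For a large constant $C$, both conditions in (2) hold with $\varepsilon=1/q$ and $\delta=0.01$. The algorithm has four steps.

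1. Use Theorem 3 to obtain a bracket $h$ of width $1$ and loss at most $1/q$.
2. Evaluate $h$ at $q(N_{j-1}+5)$ new uniform points. By Lemma 3, those where $h\ne\bot$ form a $(j-1)$-spanning set. By Lemmas 1(i) and 3, interpolation gives $f\bmod q$ on the whole cube.
3. Draw $K$ new examples, and round each label to the nearest integer with the correct residue. By Proposition 3, all labels become exact. By Lemma 3, the points form a $d$-spanning set.
4. Apply Lemma 4.

The failure probabilities of the first three steps are at most $0.02$, $0.01$ and $0.02$. By (5), the time is
$$\mathrm{poly}(n,K,B)\,e^{O(\lambda q)}=\mathrm{poly}(n,K,B)\exp\big(O((\sigma\log n)^{p^*})\big).$$
We have $K=\mathrm{poly}(n,s)$ in part (a), and $K=n^{O(\log2s)}$ in part (b).

In all cases, repeating $O(n)$ times and returning the most frequent output reduces the failure probability to $2^{-n}$. In part (a), the support fails to be $r$-independent with probability at most $2^{-n/4}$. ∎

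### B Proofs of Theorem 2 and Corollary 1

Consider an instance of $\mathrm{LPN}(n,\eta)$ with secret $k$. Draw a coefficient $\beta$ from the distribution on $\mathcal A$, and draw $g\sim\mathcal F(s-1,n,\mathcal A)$. The secret lies in the support of $g$ with probability at most $s/2^n$. Conditioned on this not happening,
$$f(x)=g(x)+\beta(-1)^{\langle k,x\rangle}$$
has distribution $\mathcal F(s,n,\mathcal A)$, and learning $f$ reveals $k$. We convert LPN examples into noisy examples of $f$.

For $b\in\{-1,1\}$, define the signed density
$$\psi_b(y)=\frac{(1-\eta)\phi(y-\beta b)-\eta\,\phi(y+\beta b)}{1-2\eta}.$$
It integrates to one, and
$$(1-\eta)\psi_b(y)+\eta\,\psi_{-b}(y)=\phi(y-\beta b).\tag{6}$$
Let $\tau$ be the mass of its negative part, which by symmetry does not depend on $b$.

Given an LPN example $(x,b)$, sample $y$ from the density $\max(\psi_b,0)/(1+\tau)$, and output $(x,g(x)+y)$. Rejection sampling from $\phi(y-\beta b)$ does this with acceptance probability at least $(1-2\eta)/(1-\eta)$. The sampled density is at $L_1$ distance $2\tau$ from $\psi_b$. By (6), each output is within total variation distance $\tau$ of a noisy example of $f$. So we find $k$ with probability at least
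$$2/3-T\tau-s/2^n.$$

It remains to bound $\tau$. Put $\Lambda=\ln((1-\eta)/\eta)$ and $z=y+\beta b$. If $\psi_b(y)<0$, then
$$\Lambda<\frac{|z-2\beta b|^p-|z|^p}{p\sigma^p}\le\frac{2A(|z|+2A)^{p-1}}{\sigma^p}.\tag{7}$$
For $p=1$ and $\eta=1/(1+e^{2A/\sigma})$, this is impossible. Hence $\tau=0$, which proves (b).

For $p>1$, define
$$y_0=\Big(\frac{\sigma^p\Lambda}{2A}\Big)^{1/(p-1)},\qquad \kappa=\frac1{2p}\Big(\frac{y_0}{2\sigma}\Big)^p=\frac{1}{2^{p+1}p}\Big(\frac{\sigma\Lambda}{2A}\Big)^{p^*}.$$
By (7),
$$\tau\le\frac{\eta}{1-2\eta}\Pr(|\xi|>y_0-2A).$$
If $y_0\ge4A$, the probability is at most $e^{-2\kappa}$ by (1). If $y_0<4A$, then $(y_0/\sigma)^p=y_0\Lambda/(2A)<2\Lambda$, so $\kappa\le\Lambda/2$ and $\eta e^\kappa\le\sqrt\eta$. In both cases
$$\tau\le\frac{\sqrt\eta}{1-2\eta}\,e^{-\kappa}.$$
For $\eta=n^{-1/2}$ we have $\kappa\ge c(\sigma\log n)^{p^*}$ for some $c=c(p,A)>0$. The hypothesis on $T$ then gives $T\tau=o(1)$, which proves (a). ∎

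For Corollary 1, the upper bound is Theorem 1(a). Writing the output requires $T=\Omega(\max\{n,s\})$. Suppose $T\le\exp(c(\sigma\log n)^{p^*})$. Then both $T$ and $s$ are $2^{o(n^\gamma)}$, and Theorem 2(a) solves LPN in expected time $2^{o(n^\gamma)}$. This contradicts the assumption, so both terms of the lower bound hold. The last assertion extends to larger $\sigma$, because a learner can add Gaussian noise to its own labels. ∎

### C Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $d=2r+1$. By Lemmas 1(i) and 3, we can compute $(-2)^{|T|}\mu_T$ modulo $2^{d+1}$, and hence $\mu_T\bmod2$, for all $|T|\le d$. Let $E=\{k:\alpha[k]\text{ is odd}\}$. We then know $\sum_{k\in E}P(k)$ for every $\mathbb F_2$-polynomial $P$ of degree at most $2r+1$.

Recovering $E$ from these sums is the syndrome decoding problem of [13, 18]. We include a short argument. The set $E$ is $r$-independent, so every function $E\to\mathbb F_2$ is the restriction of a polynomial of degree at most $r$. Thus a polynomial $P$ of degree at most $r+1$ vanishes on $E$ if and only if
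$$\sum_{k\in E}P(k)P'(k)=0\quad\text{for all }P'\text{ of degree at most }r.$$
These are known linear conditions on $P$. Linear algebra therefore represents $\mathbb F_2^E$ as a quotient of the polynomials of degree at most $r$. It also gives the matrix of multiplication by each coordinate $k_i$ on this space.

These $n$ matrices are commuting projections. Split the space into the kernel and image of the first, split each piece by the second, and continue, discarding zero pieces. There are never more than $|E|$ pieces. The eigenvalue patterns that survive are exactly the points of $E$.

Now replace $f$ on $X$ by
$$\tfrac12\Big(f-\sum_{k\in E}(-1)^{\langle k,\cdot\rangle}\Big).$$
This is an integer polynomial with coefficients $\lfloor\alpha[k]/2\rfloor$, supported inside the original support. After $B+1$ rounds we know every $\alpha[k]$ modulo $2^{B+1}$, which determines it. ∎

*Proof of Lemma 5.* Suppose $\sum_{k\in E}\mathrm{ev}_r(k)=0$, where $1\le|E|\le s$ and $r=\lfloor\log_2s\rfloor$. Repeatedly choose a non-constant coordinate and keep the points taking its less frequent value. This isolates one point of $E$ in at most $r$ steps. The product of the corresponding literals has degree at most $r$ and sums to $1$ on $E$, a contradiction.

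For random sets we follow the approach of [1]. We use the following known bound [5, 11]: if $Y\subseteq\mathbb F_2^n$ has at least $2^m$ points, then $\mathrm{ev}_r(Y)$ has rank at least $\binom m{\le r}$.

Let $m=\lfloor n/2\rfloor$, and let $r$ be least with $\binom m{\le r}\ge s$. The degree-$r$ closure of fewer than $s$ points has rank less than $s$, so it has fewer than $2^m$ elements. Draw the points one at a time, without replacement. Each falls in the closure of its predecessors with probability at most $2^{m-n}$. The failure probability is at most $s2^{m-n}\le2^{-n/4}$.

The size bound is immediate if $r=0$. Otherwise, minimality gives $2^{r-1}\le\binom m{\le r-1}<s$. Splitting the coordinates into two blocks of size $m$, with at most one left over, gives $N_{r-1}\le2s^2$. Hence
$$N_{2r+1}\le N_{r-1}^2N_3\le4s^4(n+1)^3.\qquad∎$$
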